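\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{Positional Nash equilibria in SCAR:\\ nonexistence, NP-completeness and five extra cops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study pure positional Nash equilibria, from a given initial state, of the selfish cops and adversarial robber game $\Gamma_N(G|s_0,\gamma,\varepsilon)$. For $N=3$ and $0<2\varepsilon\le\gamma^{50}$ we show that such an equilibrium need not exist, even on a cop-win graph, and that deciding its existence is NP-complete. This refutes an existence theorem of Konstantinidis and Kehagias. For $\varepsilon=0$ we show that, on every connected graph, $c(G)+5$ or more cops have a pure positional equilibrium in which the robber is captured, provided that five designated cops start on one vertex and the first cop moves first.
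\end{abstract}

\section{Introduction}

In \cite{KK1} Konstantinidis and Kehagias introduced \emph{selfish cops and adversarial robber} (SCAR), a version of cops and robber (CR) in which every cop is a separate player and the captor is paid more than his colleagues. They constructed a Nash equilibrium (NE) in trigger strategies. In \cite{KK2} they determined when this particular NE is positional, and found that it rarely is. The question behind that classification is whether selfish cops need memory at all.

Theorem 4.1 of \cite{KK1} (arXiv numbering) asserts that they do not: every three-player SCAR game should have a pure positional NE. Theorem 3.1 of \cite{Keh} asserts the same for general turn payoffs. Both proofs take Fink's randomized equilibrium \cite{Fink} and replace each lottery by one of its moves. This preserves the mover's payoff, but not the payoffs of the other players.

In the current paper we show that the assertion is false, even in its weakest form, where the initial state is fixed and non-credible threats are allowed. For two cops and $0<2\varepsilon\le\gamma^{50}$, existence of a pure positional NE is NP-complete (Theorem \ref{thmA}). So, unless P$=$NP, the classification of \cite{KK2} has no efficiently checkable analogue for general equilibria. We then show that for $\varepsilon=0$ five additional cops, starting together, can replace memory on any graph while still achieving capture (Theorem \ref{thmB}).

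Games on arbitrary digraphs may lack pure positional equilibria \cite{ZGL,BGMOV}, and related decision problems are hard \cite{UW,HS}. From \cite{BGMOV} we take the idea of placing an acyclic part in front of a cycle that has no positional subgame perfect equilibrium. Those results do not carry over to SCAR. Here the graph is undirected and the payoffs are prescribed, and every player has a spare move with which to punish or to signal. As in the hardness proofs for CR \cite{GR,Kin}, we control the cops by making them guard escape routes. The new difficulty is that a selfish cop may prefer to leave his route open.

\section{Preliminaries}

Graphs are finite, simple, undirected and connected. We write $N[v]$ for a closed neighborhood, $d(\cdot,\cdot)$ for distance and $c(G)$ for the cop number.

In $\Gamma_N(G|s_0,\gamma,\varepsilon)$ the cops $C_1,\dots,C_{N-1}$ and the robber $R$ move in this cyclic order. In each turn one player stays put or moves along an edge. A \emph{state} $(x^1,\dots,x^N,n)$ lists the positions and the player to move. The noncapture state $s_0$ occurs at time $0$, and each turn takes one unit of time. The \emph{capture time} $T$ is the first time at which $R$ shares a vertex with some cops, say $K$ of them. Then $R$ receives $-\gamma^T$. If $K<N-1$, each captor receives $(1-\varepsilon)\gamma^T/K$ and each other cop receives $\varepsilon\gamma^T/(N-1-K)$. If $K=N-1$, each cop receives $\gamma^T/(N-1)$. Without capture all payoffs are $0$. Here $\gamma\in(0,1)$ and $\varepsilon\in[0,\frac1{N-1}]$.

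All strategies are pure. A strategy is \emph{positional} if it depends only on the current state. A \emph{positional NE} is a profile of positional strategies against which no player, starting from $s_0$, gains by any unilateral deviation. A player \emph{secures} a result if he can guarantee it whatever the others do. \emph{CR-optimal} cop strategies are positional strategies that jointly minimize the worst-case capture time from every state.

For $N=3$ and $0<\varepsilon<\frac12$ put
\[
D=\log_\gamma\frac{\varepsilon}{1-\varepsilon},\qquad D'=\log_\gamma\frac1{2-2\varepsilon}>0 .
\]
A cop's payoff is then $(1-\varepsilon)\gamma^{\text{cost}}$. His \emph{cost} is $T$ if he captures alone, $T+D'$ if both cops capture, and $T+D$ if only the other cop does. The condition $2\varepsilon\le\gamma^{50}$ says that $D-D'\ge50$.

Let $\sigma=(\sigma^1,\sigma^2,\sigma^3)$ be a positional NE with finite capture time $T$. We use three facts about it.
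\begin{description}
\item[E1.] At no state of the equilibrium play can a player secure a result that he strictly prefers.
\item[E2.] The capture is made by the move of a single cop, since $R$ would rather stay than run into a cop. Hence, if at some state of this play both cops secure capture by time $\theta$, then $T\le\theta$. If one of them does, then $T\le\theta+D$.
\item[E3.] Every play consistent with $\sigma^1$ and $\sigma^2$ ends by time $T$, and so repeats no state. We call the states of these plays \emph{$R$-reachable}.
\end{description}

\section{Analysis}

Section \ref{secA} treats two cops with $\varepsilon>0$. Section \ref{secB} treats $\varepsilon=0$ and can be read independently.

\subsection{Case $N=3$ and $\varepsilon>0$}\label{secA}

\begin{theorem}\label{thmA}
Fix $\gamma\in(0,1)$ and $\varepsilon$ with $0<2\varepsilon\le\gamma^{50}$.
\begin{enumerate}
\item There are a graph $G$ with $c(G)=1$ and a state $s_0$ such that $\Gamma_3(G|s_0,\gamma,\varepsilon)$ has no positional NE.
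\item Given $G$ and $s_0$, it is NP-complete to decide whether this game has a positional NE, even if $c(G)=1$.
\end{enumerate}
\end{theorem}

For any $\varepsilon\in(0,\frac12)$, the hypothesis holds for all $\gamma$ close enough to $1$.

Given a 3-CNF formula $F$, we build a game that has a positional NE iff $F$ is satisfiable. The chase follows a route through an acyclic digraph and ends in a standoff, which each player would like the next one to break. The robber has side routes to the states in which a cop's deviation would have to be punished. Since strategies are positional, he would profit from any such punishment himself.

\subsubsection{The graph}

\paragraph{Routes.} Let $\delta=\lceil D'/3\rceil$. We define an acyclic digraph with root $\rho$ and sink $p$, and call its vertices \emph{nodes}. Each path below has new inner nodes.
\begin{enumerate}
\item There are arcs $r_j\to p$ for $j=1,2,3$, arcs $f_0\to f_1\to\dots\to f_4\to r_3$, and a path of $\delta+6$ arcs from a node $g$ to $r_1$.
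\item For each clause $c$ there are arcs $f_0\to c_1\to c_2\to c_3\to g$, and arcs $c_i\to f_{i+1}$ for $i=1,2,3$.
\item For $v=f_4$, $v=g$ and every $v=c_i$ there is a new node $\bar v$ with an arc $\bar v\to v$.
\item From $\rho$ there are paths of $20$ arcs to $f_0$ and to $\bar g$, a path of $2$ arcs to $\bar f_4$, and an arc to $r_2$.
\item For each variable $X$ there is an arc $\rho\to X$, and there are arcs from $X$ to two \emph{literal nodes}. Each literal node has an arc to $r_2$. It also has a path of $2$ arcs to $\bar c_i$ whenever it is the $i$-th literal of $c$.
\end{enumerate}
A \emph{route} is a path from $\rho$ to $p$. Routes have the following numbers of arcs.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
& through $f_0$ & through $\bar g$ & other\\\hline
ending in $r_3\to p$ & $26$ & & $\le10$\\
ending in $r_1\to p$ & $\delta+31$ & $\delta+28$ & $\le\delta+15$\\
ending in $r_2\to p$ & & & $\le4$\\\hline
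\end{tabular}
\end{center}

We group the nodes into \emph{levels}. Five levels are
\[
\{f_0,\bar c_1\},\quad\{f_1,c_1,\bar c_2\},\quad\{f_2,c_2,\bar c_3\},\quad\{f_3,c_3,\bar f_4,\bar g\},\quad\{f_4,g\},
\]
where within each set $c$ ranges over all clauses. The two literal nodes of a variable form a level. Every other node is a level by itself. Number the levels $0,\dots,m$ so that all arcs go down, $p$ has level $0$, $r_j$ has level $j$, and $\rho$ has level $m$. A level is \emph{open} for a node $v$ if it contains an out-neighbor of $v$.

\paragraph{The core.} The core of $G$ consists of the nodes and the vertices
\[
y_0,\dots,y_m,\qquad q_1,\dots,q_m,\qquad b_1,\dots,b_m,\qquad x,w,z,u .
\]
We write $y=y_0$ and $q=q_1$. The core has exactly the following edges.
\begin{enumerate}
\item Every arc is an undirected edge.
\item The sets $\{y_1,\dots,y_m\}$, $\{b_1,\dots,b_m\}$ and $\{y,x,w,z\}$ are cliques. So is $\{q_1,\dots,q_m\}$, except that $q_1q_2$ is not an edge.
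\item The pairs $yy_1$, $yy_2$, $yy_3$, $xq$, $xq_2$, $zq$, $zp$, $wp$ are edges.
\item The vertex $b_j$ is adjacent to $x,w,z$, to every $y_i$ and $q_i$ with $i\le j$, and to every node for which level $j$ is not open.
\item The vertex $u$ is adjacent to every other core vertex.
\end{enumerate}

\paragraph{Tails.} The rest of $G$ consists of disjoint \emph{tails} of two kinds.
\begin{itemize}
\item A \emph{path of length $\ell$} has vertices $e_1,\dots,e_\ell$, and its \emph{gate} is $e_1$. A core vertex is \emph{attached} to it if it is adjacent to $e_1$.
\item A \emph{strip of length $\ell$} has vertices $a_1,\dots,a_{2\ell+1}$ and edges $a_ia_{i+1}$, $a_ia_{i+2}$. Its \emph{gate} is $a_2$. A core vertex is \emph{attached} if it is adjacent to $a_1$ and $a_2$, and \emph{half-attached} if it is adjacent to $a_1$ only.
\end{itemize}
Every tail will have a \emph{hub}: an attached vertex that is adjacent to all other attached and half-attached vertices. Put $\Lambda=m+\lceil D\rceil+20$ and
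\[
\alpha=3\Lambda,\quad\beta=\alpha+\delta+15,\quad\mu=6\Lambda,\quad\nu=9\Lambda,\quad h_j=(12+3j)\Lambda,\quad h=h_0 .
\]
Consecutive terms of $0,\ 3\beta,\ 3\mu,\ 3\nu,\ 3h_0,\ 3h_1,\dots$ differ by more than $6m+D+100$, and $3\alpha$ also exceeds this number. We use this without comment. The tails are as follows, where $1\le j\le m$.
\begin{center}
\begin{tabular}{|c|c|c|l|c|c|}\hline
tail & kind & length & attached & half-attached & hub\\\hline
$L_j$ & strip & $h_j$ & $y_j,b_j$, nodes of level $j$ & $q_j$ & $b_j$\\
$K_j$ & path & $h_j+1$ & $y_j,b_j,q_j$ & & $b_j$\\\hline
$A$ & path & $\alpha$ & $y,w$ & & $w$\\
$B$ & path & $\beta$ & $y,x$ & & $x$\\
$M$ & path & $\mu$ & $y,p,u$ & & $u$\\
$M'$ & path & $\mu$ & $y,p,z$ & & $z$\\
$J$ & path & $\nu$ & $y,q,x,w$ & & $x$\\
$L$ & strip & $h$ & $y,p,w,z$ & $q,x$ & $z$\\
$L'$ & strip & $h+4$ & $y,p,x,w,z$ & $q$ & $z$\\
$H$ & path & $h+1$ & $y,p,x,w$ & & $w$\\
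$K,K'$ & paths & $h+5$ & $y,q,x,w,z$ & & $z$\\\hline
$P_x$ & path & $\nu$ & $x$ & & $x$\\
$P_w$ & path & $\nu$ & $w$ & & $w$\\\hline
\end{tabular}
\end{center}
A tail is \emph{free} if no cop is in it or on an attached vertex. The robber \emph{escapes} into a tail if he steps on its gate while it contains no cop, and is not captured in the next two turns. He can always escape into a free tail from an attached vertex. \emph{Soon} means within $3m+3$ turns. The following facts are proved in the Appendix.

\begin{lemma}\label{tails}
Consider a tail of length $\ell$. In (b)--(d), $R$ has stepped on its gate at time $\tau$.
\begin{enumerate}
\item[(a)] If $R$, to move at time $t$, escapes into the tail, he secures $T\ge t+3\ell+2$. If it is a free strip and $C_1$ is not on a half-attached vertex, he secures $T\ge t+3\ell+3$.
\item[(b)] A cop in the core secures $T\le\tau+3\ell+8$.
\item[(c)] Suppose the tail is a path containing no cop. If $C_i$ is adjacent to the hub, he secures $T\le\tau+3\ell+i$. For $i=1$ he also secures cost at most $\tau+3\ell+1+D'$. For $i=2$ he secures cost at most $\tau+3\ell+2$, provided $C_1$ is at distance at least $3$ from the gate.
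\item[(d)] If the tail is a strip and $C_2$ is on a half-attached vertex, he secures $T\le\tau+3\ell+2$.
\item[(e)] If $R$ ends his turn on $y_j$ ($j\ge1$) or $q_j$ ($j\ge2$), a cop adjacent to $b_j$ secures capture soon.
\end{enumerate}
Moreover, $c(G)=1$.
\end{lemma}

\subsubsection{The script}

For a node $v$ of level $j\ge1$ let $\langle v\rangle=(v,q_j,y_j,3)$. The initial state is $s_0=\langle\rho\rangle$. The \emph{standoff states} are
\[
s^1=(p,q,y,1),\quad s^2=(p,q,y,2),\quad s^3=(p,q,y,3),\quad s^4=(p,x,y,3).
\]
The \emph{script} allows the following moves from $\langle v\rangle$. First $R$ moves to $y_i$, where level $i$ is open for $v$. Then $C_1$ moves to an out-neighbor of $v$ in level $i$. If $i\ge1$, then $C_2$ moves to $q_i$. If $i=0$, then $C_2$ moves to $q$ when $v=r_3$ and to $x$ when $v=r_2$. When $v=r_1$, he is already at $q$ and the script ends before his move.

We call the cop turns just described a \emph{guard round}. A route with $k$ arcs leads to $s^3$ at time $3k$, to $s^4$ at time $3k$, or to $s^2$ at time $3k-1$, according as it passes through $r_3$, $r_2$ or $r_1$.

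The adjacency lists and Lemma \ref{tails}(e) give the following.

\begin{remark}\label{stray}\normalfont
At $\langle v\rangle$, with $v$ of level $j$, an unscripted move of $R$ either goes to the gate of $K_j$, next to $C_2$, or lets $C_1$ secure capture soon. Some cop also secures capture soon after any move of $R$ at $s^3$ other than staying or entering $A$ or $B$; after any move at $s^4$ other than entering $A$; and after any move at $(p,z,y,3)$ other than entering $A$, $B$ or $J$.
\end{remark}

\begin{lemma}\label{secure}
Let $R$ be to move at time $t$.
\begin{enumerate}
\item Let $R$ be at $y_j$, $j\ge1$. If $C_1$ is on a node of level $j$ and $C_2$ is not in $K_j$, then $C_1$ secures cost at most $t+3h_j+5+D'$. If $C_2$ is at $q_j$, he secures $T\le t+3h_j+3$.
\item If $R$ is at $y$, $C_1$ is at $p$, and $C_2$ is in $N[q_1]\cup N[q_2]\cup N[q_3]$, then $C_1$ secures cost at most $t+3h+17+D'$.
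\item If $R$ is at $y$, then $C_2$ secures $T\le t+3h+3$ from $x$, and $T\le t+3h+15$ from $q$.
\item If $R$ is at $y$, $C_1$ is at $w$, and $C_2$ is in $N[q]$, then $C_1$ secures cost at most $t+3\mu+2+D'$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit moves of $R$ that end next to the cop in question, and moves covered by Lemma \ref{tails}(e). Letters refer to that lemma.

1. A move to $y_i$ with $i<j$ is answered by going to $u$. Then $R$ must enter a tail of length at most $h_i+5$, and (b) gives a better bound than claimed. What remains is the gate of $K_j$ for $C_1$, where (c) applies, and the gate of $L_j$ for $C_2$, where (d) applies.

2. For $K$ and $K'$ use (c), and for $A,B,J$ use (b). If $R$ stays, $C_1$ moves to $w$, which leaves him only $B,M,M'$; use (b). If $R$ moves to $x$, then $C_1$ moves to $z$, which leaves him $B,J,P_x$ and $H$. For the first three use (b). At time $t$, $C_2$ was not on a vertex attached to $H$, since the only such vertex available to him is $x$. So he is not in $H$, and (c) gives cost at most $t+3h+8+D'$.

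3. From $x$, use (d) for $L$ and (b) for $A,M,M'$. From $q$, use (d) for $L'$. If $R$ stays, $C_2$ moves to $x$; if $R$ moves to $w$, then $C_2$ moves to $z$. Thus in all remaining cases $R$ enters a tail of length at most $h+1$ by time $t+4$, and (b) applies.

4. Use (c) for $M,M'$ and (b) for $B$.
\end{proof}

\begin{lemma}\label{guard}
If a cop leaves the script in a guard round, a tail of length at least $h$ is free at $R$'s next turn, and $R$ can enter it. On the play of a NE, no cop is the first to leave the script, and at $s^2$ the cop $C_2$ moves only to $q$, $x$ or $z$.
\end{lemma}

\begin{proof}
Let $R$ have moved to $y_i$ from $\langle v\rangle$, and let $t$ be the time at which he is next to move. If $i\ge1$, let $Z=L_i$. If $v=r_3$, let $Z=L'$. If $v\in\{r_1,r_2\}$, let $Z=L$. Let $\ell$ be the length of $Z$. By Lemma \ref{secure}, $C_2$ has a move that secures $T\le t+3\ell+3$: the scripted one or, for $v=r_1$, the move to $x$.

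\noindent\underline{I. $C_1$ leaves the script.} He is then neither attached nor half-attached to $Z$. Also $C_2$ cannot enter $Z$ or reach an attached vertex, unless $v=r_1$ and he moves to $z$ or into $L$. In those two cases $H$ is free. So $R$ secures $T\ge t+3\ell+3$.

If $C_1$ were the captor, then $T\equiv t+2\pmod 3$, so $T\ge t+3\ell+5$. Then $C_2$ would do worse than he can secure. So $C_1$ has cost at least $t+3\ell+3+D$. But by following the script he secures cost at most $t+3\ell+17+D'$, which contradicts E1.

\noindent\underline{II. Only $C_2$ leaves the script}, or he moves from $s^2$ to a vertex other than $q,x,z$. Then $K_i$, or one of $K,K'$, is free. Let $\ell'>\ell$ be its length. Now $R$ secures $T\ge t+3\ell'+2$, and $C_1$ secures cost at most $t+3\ell'+2+D'$. So $C_1$ is the captor. Then $C_2$ has cost at least $t+3\ell'+2+D$, which is more than he could secure.
\end{proof}

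\subsubsection{Case: $F$ is unsatisfiable}

Suppose that $\sigma$ is a positional NE, with capture time $T$. Each cop secures capture, so $T<\infty$. We will use the following consequence of the table of tails.
\begin{quote}
$(*)$ Let $R$ be at $y$ and to move. Then a tail of length at least $\mu$ attached to $y$ is free, unless one cop is at $p$ and the other is in $\{q,x,w,z\}$.
\end{quote}
Indeed, if no cop is at $p$, then one cop must be at $u$ or in $M$. He does nothing for $K,K',M',H$, and the other cop cannot handle all four. If one cop is at $p$, the other must handle both $K$ and $K'$.

\begin{lemma}\label{shape}
We have $3\alpha\le T<3\nu$. The cops follow the script in every $R$-reachable guard round, and $s^2,s^3,s^4$ are $R$-reachable. The equilibrium play follows the script and then stays among the standoff states until one of the following happens:
\begin{enumerate}
\item[I.] $C_1$ leaves $p$ at $s^1$;
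\item[II.] $R$ enters $B$ at $s^3$;
\item[III.] $R$ enters $A$ at $s^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
By following the script, $R$ either finds a tail of length at least $h$ free, or arrives at $y$ with $A$ free. So $T\ge3\alpha$. By E2, on the equilibrium play he makes none of the moves after which, by Remark \ref{stray}, a cop secures capture soon. He does not enter $A$ at $s^3$, since $B$ is free and better for him. By Lemma \ref{guard} and E3, the only possibility besides I--III is
\begin{enumerate}
\item[IV.] $C_2$ moves to $z$ at $s^2$, after which $R$ enters $A$, $B$ or $J$.
\end{enumerate}
In I, $C_1$ could move to $w$, so $T<3\nu$ by Lemma \ref{secure}(4). By Lemma \ref{tails}(b), $T<3\mu$ in II and III, and $T<3h$ in IV.

Hence $T<3h$ in every case. By E3 and Lemma \ref{guard}, the cops follow the script in every $R$-reachable guard round. The routes through $\bar g$, $\bar f_4$ and $r_2$ then show that $s^2$, $s^3$ and $s^4$ are $R$-reachable.

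In IV the tail $J$ is free, so $T\ge3\nu$. Let $C_2$ move to $x$ instead. If $R$ now steps on the gate of $L$, then $\sigma$ captures him within two turns, because $s^4$ is $R$-reachable and $T<3h$. Otherwise $C_2$ catches him soon, or he enters $A$, $M$ or $M'$. In each case $C_2$ obtains cost less than $3\nu$. So IV does not occur.
\end{proof}

The argument just used will recur, so we record it.
\begin{quote}
$(**)$ Let $T<3\ell$. If at an $R$-reachable state $R$ steps on the gate of a cop-free tail of length at least $\ell$, then $\sigma$ captures him within two turns. Since $T<3\nu$, the same holds if he steps on $x$ or $w$ while no cop is in a tail, because of $P_x$ and $P_w$.
\end{quote}

\begin{lemma}\label{delay}
Let $(\ell,\ell')$ be $(\beta,\alpha)$ or $(\mu,\beta)$. Suppose that from $s^2$, against $\sigma^1$ and $\sigma^2$, the robber cannot escape into any tail of length at least $\ell$. If $s^2$ occurs at time $t$, then against $\sigma^2$ and $\sigma^3$ the cop $C_1$ can bring about a capture by time $t+3\ell'+31$.
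\end{lemma}

\begin{proof}
Let $C_1$ follow $\sigma^1$ while $R$ stays at $y$. By $(*)$, at each turn of $R$ the cops are in one of eight configurations. By E3 none of them repeats. So $R$ is captured by time $t+25$, or he leaves $y$ by time $t+23$.

When he leaves, $C_1$ is in $\{p,q,x,w,z\}$. Hence $C_1$ is within one step of $u$, of $z$, of every $b_j$, and of the vertices $a_1$ of $L$ and $L'$. So he captures $R$ on any of these, and captures him soon after a move to $y_1$, $y_2$ or $y_3$. If $R$ steps on $x$, on $w$, or on the gate of a tail of length at least $\ell$, the hypothesis implies that $\sigma$ captures him within two turns. Otherwise he enters a tail of length at most $\ell'$, and Lemma \ref{tails}(b) applies.
\end{proof}

\begin{proposition}\label{unsat}
If $F$ is unsatisfiable, there is no positional NE.
\end{proposition}

\begin{proof}
Let $\sigma$ be as above. By heading for $f_0$, the robber reaches either $s^3$ at time $78$, where $B$ is free, or $s^2$ at time $3\delta+92$, where $A$ is free at his next turn. Hence
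\begin{equation}\label{low}
T\ge3\alpha+3\delta+95 .
\end{equation}
We exclude the three cases of Lemma \ref{shape}.

\medskip\noindent\underline{\textbf{Case I:} $C_1$ leaves $p$ at $s^1$, which occurs at time $t$.} By $(*)$, $T\ge t+3\mu+4$. By moving to $w$, $C_1$ secures cost at most $t+3\mu+4+D'$. So he is the captor, and $T\le t+3\mu+4+D'$.

Suppose the play visited $s^2$, at time $t-2$. Let $C_2$ move to $x$ there. The gate of $L$ is fatal to $R$ by $(**)$. If $R$ enters $M$ or $M'$, then $C_2$ secures capture by time $t+3\mu+2<T$, by Lemma \ref{tails}(c). All other moves lead to earlier capture. So $C_2$ gains.

Therefore the play reached $s^3$ through $r_3$. Hence $t\le79$ and $T\le3\mu+83+D'$. Through $\bar g$, the robber can reach $s^2$ at time $3\delta+83$. A subsequent escape into a tail of length at least $\mu$ would give him capture time at least $3\mu+3\delta+86>T$. So Lemma \ref{delay} applies with $\ell=\mu$. By staying at $s^1$, $C_1$ obtains cost at most $t+3\beta+32+D<T$, a contradiction.

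\medskip\noindent\underline{\textbf{Case II:} $R$ enters $B$ from $s^3$, which occurs at time $t$.} Then $T\ge t+3\beta+2$. Since $p$ is at distance $3$ from the gate, $C_2$ secures cost at most $t+3\beta+3$. So $C_2$ is the captor, and $T\le t+3\beta+3$.

The robber could stay at $s^3$ instead. By $(*)$, $C_1$ must then stay too, which gives $s^2$ at time $t+2$. From there an escape into a tail of length at least $\beta$ would be a gain. So Lemma \ref{delay} applies with $\ell=\beta$. In particular $C_2$ does not stay at $s^2$, so the play reached $s^3$ through $r_3$. If its route avoided $f_0$, we would have $t\le30$ and $T\le3\alpha+3\delta+78$, contrary to (\ref{low}). Thus the route passes through $f_0$, $t=78$, and $T\ge3\alpha+3\delta+125$.

For each variable $X$, declare false the literal that $\sigma^1$ chooses in the guard round after $\langle X\rangle$. Some clause $c$ has three false literals, so $\langle\bar c_1\rangle$, $\langle\bar c_2\rangle$, $\langle\bar c_3\rangle$ are $R$-reachable. So is $\langle\bar g\rangle$. Let $C_1$ deviate along
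\[
f_0,\ c_1,\ c_2,\ c_3,\ g,\ \dots,\ r_1,\ p .
\]
For $v\in\{c_1,c_2,c_3,g\}$, the state after his move to $v$ equals the state after the scripted move from $\bar v$ to $v$, because the node he comes from is in the level of $\bar v$. So these states are $R$-reachable, and so are the scripted states from $\langle g\rangle$ on. Hence $C_2$ follows the script throughout.

If $R$ leaves the script, he is captured soon, by Remark \ref{stray} and $(**)$. Otherwise $s^2$ occurs at time $3\delta+92$, and Lemma \ref{delay} gives a capture by time $3\alpha+3\delta+123<T$. Since $C_1$ was not the captor, he gains.

\medskip\noindent\underline{\textbf{Case III:} $R$ enters $A$ from $s^4$, which occurs at time $t$.} By Lemma \ref{tails} and E2,
\[
t+3\alpha+2\le T\le t+3\alpha+9 .
\]
Also $C_1$ secures cost at most $t+3\alpha+2+D'$, so he is the captor. The play did not visit $s^3$, where $B$ would have been better for $R$. So $t$ is three times the length of the route. By (\ref{low}), $t\ge3\delta+86$. Hence the route passes through $f_0$, some $c_3$, and $r_1$, and $t=3\delta+93$.

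Let $C_2$ stay at $s^2$, so that $s^3$ occurs at time $t$. If $\sigma^3$ enters $B$ there, then $C_2$ obtains cost at most $t+3\alpha+3\delta+48$. This is less than $T+D$, because $3\delta<D'+3$. Next suppose that $\sigma^3$ neither stays nor enters $A$ or $B$. If it moves to $w$ or to the gate of $M,M',L,L'$ or $H$, then $(**)$ applies with $\ell=\mu$. After any other move $C_2$ secures capture soon. In all these cases $C_2$ gains. So at $s^3$ the strategy $\sigma^3$ stays or enters $A$.

Now let $C_1$ move from $c_3$ to $f_4$ instead of $g$. The resulting state is $R$-reachable through $\bar f_4$. As in Case II, either $R$ is captured soon, at a cost to $C_1$ below $3\alpha$, or $s^3$ occurs at time $78$. If $R$ then enters $A$, $C_1$ obtains cost at most $3\alpha+80+D'<T$. If $R$ stays, so does $C_1$. Then $s^2$ occurs at time $80$ instead of $3\delta+92$, and by following $\sigma^1$ from there $C_1$ makes the same capture earlier. In every case he gains.
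\end{proof}

\subsubsection{Case: $F$ is satisfiable}

\begin{proposition}\label{sat}
If $F$ is satisfiable, there is a positional NE.
\end{proposition}

\begin{proof}
Fix a satisfying assignment. At scripted states and standoff states the players act as follows.
\begin{itemize}
\item $R$ follows the script, heading for $f_0$ from $\rho$. He enters $B$ at $s^3$ and $A$ at $s^4$.
\item $C_1$ follows the script. He chooses the false literal of each variable, and chooses a node $f_i$ whenever he can. He stays at $s^1$.
\item $C_2$ moves to $x$ at $s^2$. He follows the script, except that he moves to $u$ when $C_1$ has just moved to a node $c_i$ whose literal is true.
\end{itemize}
At all other states the cops play CR-optimally. At those states $R$ runs to the end of the tail he is in, or enters a free tail of length at least $h$ if he can, or else stays.

The play reaches $s^3$ at time $78$, and $R$ enters $B$. The cop $C_1$ cannot reach the end of $B$ before time $3\beta+83$, while $C_2$ secures capture by time $3\beta+81$. So, whatever $C_1$ does, CR-optimal play makes $C_2$ advance at every move. He captures at time $T=3\beta+81=3\alpha+3\delta+126$, and he cannot do so earlier.

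If a cop leaves the script, $R$ escapes into a tail of length at least $h$, which is worse for that cop. The only remaining deviation is for $C_1$ to move from $f_0$ to some $c_1$. The clause $c$ has a true literal. So either $C_1$ returns to a node $f_i$, with no change in the outcome, or $C_2$ moves to $u$ and $R$ escapes into some $K_j$.

The robber can reach $c_i$ only if its literal is false, so $C_2$ never leaves the script against him. After a move covered by Remark \ref{stray}, CR-optimal play captures him soon. It does not return to a scripted or standoff state, since from those he can survive much longer. Otherwise he enters $B$ from a state occurring by time $78$, or enters $A$ from a state occurring by time $3\delta+84$. Neither gives him a capture time above $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
For fixed $\gamma$ and $\varepsilon$, the graph is built from $F$ in polynomial time. So Propositions \ref{unsat} and \ref{sat} give part 1 and NP-hardness.

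For membership in NP, guess a positional profile; it has $O(|V(G)|^3)$ entries. A cop's best reply is found from the shortest paths to the three kinds of capture states. The robber's best reply is a reachable cycle or, if there is none, a longest path. The comparisons involve only integers and the fixed constants $D$, $D'$ and $D-D'$.
\end{proof}

\subsection{Case $\varepsilon=0$ and $c(G)\le N-6$}\label{secB}

When $\varepsilon=0$, only a captor is paid. The issue is now to obtain an equilibrium in which the robber is actually caught. Write $k=N-1$.

\begin{theorem}\label{thmB}
Let $\varepsilon=0$ and $k\ge c(G)+5$. Let $s_0$ be any noncapture state in which $C_1$ is to move and $C_1,C_2,C_{k-2},C_{k-1},C_k$ are on the same vertex. Then there is a positional profile that leads to capture and is a NE of $\Gamma_N(G|s_0,\gamma,0)$ for every $\gamma\in(0,1)$.
\end{theorem}

For example, eight cops starting on one vertex suffice on every planar graph, by \cite{AF}.

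Call $C_1$ the \emph{leader}, $C_3,\dots,C_{k-3}$ the \emph{workers}, and $C_2,C_{k-2},C_{k-1},C_k$ the \emph{followers}. The followers will record deviations through their positions. The leader always moves towards the robber, like the zombies of \cite{FHMP}, and this keeps the followers from stealing the capture.

\subsubsection{The reduced game}

In the \emph{reduced game} the followers are removed, and their turns become dummy turns with a single successor. The leader is allowed only moves that decrease his distance to $R$.

We use retrograde analysis; compare the rules for qualitative objectives in \cite{AMS}. Capture states get value $\theta=0$, and their \emph{winners} are the captors. For $t=1,2,\dots$, give value $t$ to each state $s$ without a value such that
\begin{enumerate}
\item the mover is a winner at some successor of value less than $t$; or
\item all successors have value less than $t$.
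\end{enumerate}
Let $\phi(s)$ be a successor as in 1 if there is one, and a successor of largest value otherwise. It has value $t-1$, and $s$ inherits its winner.

Let $W$ be the set of states that get a value, and $U$ the set of the others. Each $s\in U$ has a successor in $U$; let $\phi(s)$ be one. The move $\phi$ never takes $R$ onto a cop, since staying gives a larger value.

Put $v_i(s)=\gamma^{\theta(s)}$ if $s\in W$ and $C_i$ is its winner, and $v_i(s)=0$ otherwise. By construction, at every noncapture state $s$,
\begin{equation}\label{bell}
\gamma v_i(\phi(s))=v_i(s),\qquad \gamma v_i(s')\le v_i(s)\ \text{ if $C_i$ can move from $s$ to $s'$.}
\end{equation}

The \emph{rank} of a state is the least number of turns in which the leader and the workers can force the play into $W$. It is finite, because there are at least $c(G)$ workers. When $R$ is not the mover, let $\kappa(s)=\phi(s)$ for $s\in W$, and let $\kappa(s)$ be a successor of least rank for $s\in U$.

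Every play consistent with $\kappa$ ends in capture. Let $\pi=(\pi_0,\dots,\pi_T)$ be a longest such play from the reduced initial state, chosen to follow $\phi$ once it is in $W$. Its states are distinct, and in it $R$ never runs into a cop.

\subsubsection{The profile}

A \emph{round} begins with the leader's move and ends with the robber's. A follower who has already moved in the current round is \emph{in place} if he is on the vertex of $C_1$. One who has not yet moved is in place if he is on the vertex of $C_k$. Otherwise a follower is \emph{displaced}. These properties depend only on the state.

Call $C_{k-2}$ and $C_{k-1}$ the \emph{late flags}. To \emph{join} is to move to the leader's vertex, or to stay if that is impossible. The profile is as follows.
\begin{enumerate}
\item The leader and the workers play $\phi$ if $C_2$ is in place and both late flags are displaced. A worker also plays $\phi$ if $C_2$ is in place and the reduced state is not on $\pi$. Otherwise they play $\kappa$.
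\item If $d(C_2,R)\le d(C_1,R)$, then $C_2$ moves towards $R$. Otherwise he joins if he is in place and one of the following holds:
\begin{itemize}
\item both late flags are displaced;
\item both late flags are in place, and the reduced state at the start of the round was on $\pi$. (He reads this state off by putting the leader on the vertex of $C_k$.)
\end{itemize}
In all other cases he stays.
\item A late flag moves to, or stays on, a vertex other than the leader's if $C_2$ is in place and either he is displaced himself or the reduced state is not on $\pi$. Otherwise he joins. The cop $C_k$ always joins.
\item The robber follows $\pi$ if all followers are in place and the reduced state is on $\pi$. He plays $\phi$ if $C_2$ and $C_k$ are in place and both late flags are displaced. Otherwise he stays.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thmB}]
If nobody deviates, the followers join in every round and the reduced play is $\pi$. So capture occurs at time $T$.

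We will use one observation twice. Suppose that the leader, $C_2$ and $C_k$ conform. If $C_2$ once fails to join, he remains displaced for ever. Indeed, each of his later turns ends with him strictly closer to $R$ than the leader, or strictly farther.

\medskip\noindent\underline{I. The robber deviates.} As long as every round starts on $\pi$, the leader and the workers play $\kappa$. In the first round that does not, the leader still plays $\kappa$, and $C_2$ fails to join. From then on rule 1 always prescribes $\kappa$. So $R$ is captured by time $T$.

\medskip\noindent\underline{II. A worker deviates, or the leader deviates by moves towards $R$.} Let $C_i$ be the deviator. By induction, at the start of each round $C_2$ and $C_k$ are with the leader, and one of the following holds:
\begin{enumerate}
\item[(i)] the late flags are with him too, and the reduced state is on $\pi$;
\item[(ii)] both late flags are displaced.
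\end{enumerate}
Situation (ii) persists, and in it everybody else plays $\phi$. A displaced flag can only end the game without a payment to $C_i$. So by (\ref{bell}), in situation (ii) his payoff is at most $v_i$.

Assign to situation (i) the payoff of $C_i$ along the rest of $\pi$, and to situation (ii) the bound $v_i$. On $\pi\cap W$ the two agree. Because of discounting, it suffices to show that no single deviation raises the assigned value. Let $C_i$ move from $\pi_t$ to $s'\ne\pi_{t+1}$.

If $s'\in W$, the rest of the round follows $\phi$, and the deviation is worth at most $\gamma v_i(s')\le v_i(\pi_t)$. This is $0$ if $\pi_t\in U$, and it is his payoff along $\pi$ if $\pi_t\in W$.

If $s'\in U$, the play stays in $U$ while it is off $\pi$. If it is still off $\pi$ at the late flags' turns, situation (ii) begins with $v_i=0$. Otherwise it returns to some $\pi_{t'}\in U$ after $j\ge1$ turns, none of them the robber's. We claim that $t'\le t+j$. This is clear if $\pi_{t+j}\in W$ or $t+j>T$. Otherwise $\pi$ lowers the rank by exactly $j$ in these turns, and no choice of cop moves lowers it by more. Since the rank decreases strictly along $\pi\cap U$, the claim follows. So the play resumes $\pi$ no further ahead than it would have been, and $C_i$ gains nothing.

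\medskip\noindent\underline{III. The leader makes a move that does not approach $R$.} At the first such move, $C_2$ is on the leader's former vertex. By rule 2 he moves towards $R$ and becomes strictly closer than the leader. He is then displaced, so $R$ stays. The same happens in every later round. Hence the leader never captures, and he receives $0$.

\medskip\noindent\underline{IV. A follower $f$ deviates.} We claim that $R$ changes his vertex only when $f$ is on the leader's vertex. For $f=C_2$ and $f=C_k$ this is immediate from rule 4.

Let $f$ be a late flag, and consider the first round in which he does not join. The reduced state is still on $\pi$, so the other late flag joins, and $R$ stays. In the next round exactly one late flag is displaced, so $C_2$ fails to join. He remains displaced, and $R$ stays for ever. This proves the claim.

The leader approaches $R$ in every round. So, by the claim and induction, $d(f,R)\ge d(C_1,R)$ at the start of every round. Since the leader moves first, $f$ never captures by a move of his own. Nor does $R$ run into $f$, because he never moves to the leader's vertex. So $f$ receives $0$.
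\end{proof}

\begin{remark}\label{zero}\normalfont
Apply the retrograde analysis to the full game, with no restriction on the moves. By (\ref{bell}) no cop gains by deviating from $\phi$. The robber evades in $U$ and chooses a largest value in $W$. So for $\varepsilon=0$ a positional NE always exists, although it need not lead to capture. The hypothesis $\varepsilon>0$ in Theorem \ref{thmA} is therefore necessary.
\end{remark}

\section{Conclusion}

The results are summarized in the following table.
\begin{center}
\begin{tabular}{|c|c|l|l|}\hline
$\varepsilon$ & $N$ & $s_0$ & positional NE\\\hline
$0<2\varepsilon\le\gamma^{50}$ & $3$ & given & may not exist; NP-complete\\
$0$ & $\ge3$ & any & exists, possibly without capture\\
$0$ & $\ge c(G)+6$ & as in Theorem \ref{thmB} & exists, with capture\\\hline
\end{tabular}
\end{center}
Thus the memory used by the trigger strategies of \cite{KK1,KK2} cannot in general be removed, whatever pure equilibrium is chosen. An arbitrarily small reward to the non-capturing cop can destroy all pure positional equilibria on a suitable graph.

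Two questions are left open. First, the proof of Theorem \ref{thmA} does not extend to $N\ge4$, where an idle cop could serve as memory; we do not know whether a positional NE then always exists. Second, we do not know whether the number five in Theorem \ref{thmB} can be lowered, possibly to zero, or whether some constant number of extra cops suffices when $\varepsilon>0$.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{tails}]
(a) At time $t+3$ the robber is on the gate. No cop is in the tail, except possibly on $a_1$ if it is a strip. The robber runs along $e_2,\dots,e_\ell$, or along $a_4,a_6,\dots,a_{2\ell},a_{2\ell+1}$, and waits at the end. No cop can catch him on the way, and a cop needs $\ell$ further moves to reach the end. So $T\ge t+3\ell+2$. Under the extra hypothesis $C_1$ is not on $a_1$ at time $t+3$, so he needs one more move.

(b) The cop moves to $u$ and then to the hub, arriving by time $\tau+5$. From either vertex he captures $R$ if $R$ returns to the core. He then advances along $e_1,e_2,\dots$ or $a_2,a_4,\dots$, and $R$ cannot pass him. This takes at most $\ell+1$ more moves. The same strategy, started at $u$, catches a robber placed anywhere. So $c(G)=1$.

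(c) The cop $C_i$ reaches the hub at time $\tau+i$, and the end of the path at time $\tau+i+3\ell$.

For $i=1$, the cop $C_2$ can be the sole captor only by time $\tau+3$, which costs $C_1$ at most $\tau+3+D$. Afterwards $C_2$ is never ahead of $C_1$ on the path. So $C_1$ captures, alone or jointly.

For $i=2$, if $C_1$ starts at distance at least $3$ from the gate, he is strictly behind $C_2$ after each move of $C_2$. So, if $R$ runs along the path, $C_2$ captures alone. Any other ending occurs by time $\tau+3$ and costs $C_2$ at most $\tau+3+D$.

(d) The cop moves to $a_1,a_3,a_5,\dots$. The vertex $a_1$ is adjacent to every core neighbor of the strip, so $R$ is driven along $a_4,a_6,\dots$. The cop reaches $a_{2\ell+1}$ at time $\tau+3\ell+2$.

(e) The set $N[b_j]$ contains all of $N[y_j]$ except the $y_i$ with $i>j$. For $j\ge2$ it contains all of $N[q_j]$ except the $q_i$ with $i>j$. So the cop moves to $b_j$, and $R$ must move to a larger index $i$. The cop moves to $b_i$, and so on. At $b_m$ no move is left to the robber.
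\end{proof}

\begin{thebibliography}{99}
\bibitem{AF} M. Aigner and M. Fromme, A game of cops and robbers, \emph{Discrete Appl. Math.} 8 (1984), 1--12.
\bibitem{AMS} M. Alluwaym, J. C. A. Main and S. Schewe, Simple Nash equilibria for qualitative multiplayer games, arXiv:2607.07151.
\bibitem{BGMOV} E. Boros, V. Gurvich, M. Milani\v c, V. Oudalov and J. Vi\v ci\v c, A three-person deterministic graphical game without Nash equilibria, arXiv:1610.07701.
\bibitem{Fink} A. M. Fink, Equilibrium in a stochastic $n$-person game, \emph{J. Sci. Hiroshima Univ. Ser. A-I} 28 (1964), 89--93.
\bibitem{FHMP} S. L. Fitzpatrick, J. Howell, M. E. Messinger and D. A. Pike, A deterministic version of the game of zombies and survivors on graphs, \emph{Discrete Appl. Math.} 213 (2016), 1--12.
\bibitem{GR} A. S. Goldstein and E. M. Reingold, The complexity of pursuit on a graph, \emph{Theoret. Comput. Sci.} 143 (1995), 93--112.
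\bibitem{HS} K. A. Hansen and S. C. S\o lvsten, Existential theory of the reals completeness of stationary Nash equilibria in perfect information stochastic games, arXiv:2006.08314.
\bibitem{Keh} Ath. Kehagias, Generalized cops and robbers: a multi-player pursuit game on graphs, arXiv:1807.08500.
\bibitem{Kin} W. B. Kinnersley, Cops and Robbers is EXPTIME-complete, \emph{J. Combin. Theory Ser. B} 111 (2015), 201--220.
\bibitem{KK1} G. Konstantinidis and Ath. Kehagias, Selfish cops and active robber: multi-player pursuit evasion on graphs, arXiv:1703.07695.
\bibitem{KK2} G. Konstantinidis and Ath. Kehagias, On positionality of trigger strategies Nash equilibria in SCAR, arXiv:1910.12763.
\bibitem{UW} M. Ummels and D. Wojtczak, The complexity of Nash equilibria in stochastic multiplayer games, arXiv:1109.4017.
\bibitem{ZGL} M. Zinkevich, A. Greenwald and M. L. Littman, Cyclic equilibria in Markov games, \emph{Advances in Neural Information Processing Systems} 18 (2005).
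\end{thebibliography}

\end{document}
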